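\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{remark}{Remark}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cpb}{\overline{\mathbb{C}}_+}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\capa}{cap}

\title{Exact bandwidth limits for process plants with prescribed gain and phase margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a linear feedback loop can be when its gain margin $A_m$ and phase margin $\phi_m$ are prescribed and the controller structure is free. The plant is a scalar, strictly proper rational function times a delay, with no pole or zero on the imaginary axis. A loop with two-sided gain margin $A_m$, phase margin $\phi_m$ and a single gain crossover at $\omega_g$ exists if and only if the all-pass lag of the plant at $\omega_g$ is less than $2\arcsin\big(2\sqrt{A_m}\cos(\phi_m/2)/(A_m+1)\big)$. For stable plants the same holds with a one-sided gain margin. For stable plants that are minimum phase apart from the delay, the single crossover restriction is then removed. Given a connected set that the Nyquist plot must avoid, and a performance region cut off from its complement by an arc, the supremum of bandwidth times delay is twice a logarithmic capacity. For the first crossover under two-sided margins, it is the blow-up radius of a solution of the radial sinh-Gordon equation. Rational controllers approach all these limits, so fractional order does not improve any of them.
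\end{abstract}

\section{Introduction}

In internal model control (IMC) \cite{GM}, a stable plant is factored as $G_p=G_mG_a$, with $G_m$ minimum phase and $G_a$ all-pass. The controller $Q=\Theta/G_m$ gives the closed loop $G_a\Theta$, so all the design freedom lies in the filter $\Theta$. For first order plus time delay (FOPTD) processes, Ho et al.\ \cite{Ho} and Kaya \cite{Kaya} tuned a one-parameter filter, which confines the gain margin $A_m$ and the phase margin $\phi_m$ to a curve. Arya and Chakrabarty \cite{AC} obtained a two-dimensional set of margins with the fractional order (FO) filter $1/(\lambda s^\beta+1)$, keeping the delay exact. Once the margins are chosen in their design, no parameter is left for the gain crossover frequency $\omega_g$. This raises the question of which triples $(A_m,\phi_m,\omega_g)$ are possible when the filter is arbitrary.

Two lines of earlier work come close to this question. The first computes maximal margins by conformal mapping \cite{Tan,KT,DFT}; see \cite{RKL} for combined margins and \cite{Mao} for a comparison with PID control. It imposes no bandwidth requirement, and for a stable plant the zero controller already gives unlimited margins. The second begins with Bode's ideal loops \cite{Bode}. Horowitz and Sidi \cite{HS,Sidi} used such loop shapes to relate the margins to $\omega_g$ for non-minimum phase plants. {\AA}str\"om \cite{Ast} obtained the crossover frequency inequality $\ell(\omega_g)\le\pi-\phi_m+n_g\pi/2$. Here $\ell$ is the lag caused by the delay $\theta$ and by the right half-plane zeros and poles, and $n_g$ is the slope of the gain curve at crossover. The rule of thumb $\theta\omega_g<1$ \cite{SP} also comes from an idealized loop.

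These relations depend on an assumed loop shape, so they do not decide what an arbitrary controller can do. Sensitivity integrals for delay systems \cite{FL} need no such shape, but they constrain the magnitude of the sensitivity rather than the classical margins. We know of no earlier necessary and sufficient condition on $(A_m,\phi_m,\omega_g)$.

In this paper the following results are proved for scalar linear time-invariant loops. The plant is strictly proper and has no pole or zero on the imaginary axis.
\begin{enumerate}[(i)]
\item A loop with a single gain crossover at $\omega_g$, two-sided gain margin $A_m$ and phase margin $\phi_m$ exists if and only if
\begin{equation}\label{main}
\ell(\omega_g)<2\arcsin\left(\frac{2\sqrt{A_m}}{A_m+1}\cos\frac{\phi_m}{2}\right).
\end{equation}
For a stable plant the margin against gain reduction has no effect on this condition (Theorem~\ref{thm:single}).
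\item For a stable plant that is minimum phase apart from its delay, any number of crossovers can be allowed. The margins may then be given by a general connected forbidden set, and the performance by a region cut off by an arc that ends on this set. The exact bandwidth limit is $2/\theta$ times a logarithmic capacity (Theorem~\ref{thm:cap}).
\item For the plants in (ii) this capacity is evaluated in two cases. The limit on the first crossover under two-sided margins is given by the blow-up radius of one differential equation (Theorem~\ref{thm:sinh}). Bode's problem of maximal feedback over a band, with the delay included, has an explicit high gain law (Theorem~\ref{thm:bode}).
\end{enumerate}
The upper bounds cover FO and other infinite-dimensional controllers, and the matching designs are rational. The idea of mapping the allowed part of the Nyquist plane to a disc is from \cite{Tan,KT}. Certifying optimality by a winding number is a standard idea in $H^\infty$ optimization \cite{HM,HMe}, and Section~\ref{sec:sinh} uses the isomonodromy method \cite{FN}. The extremal loops and the resulting formulas are the contribution of this paper.

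Section 2 contains the definitions, theorems, proofs and design steps. Section 3 works out two examples, and Section 4 discusses the scope of the results.

\section{Limits of Feedback with Prescribed Margins}

\subsection{Plants, loops and margin specifications:}

Let $\Cp$ be the open right half-plane, $\D$ the open unit disc and $\Ch$ the Riemann sphere. A function is called real if it commutes with complex conjugation. Let $\A$ be the set of real functions that are analytic in $\Cp$ and bounded and continuous on $\Cpb$. Let $\A_0$ consist of those that tend to $0$ as $|s|\to\infty$ in $\Cpb$. The plant is
\begin{equation}\label{plant}
G_p=\frac{G_mG_a}{\Pi},\qquad
G_a(s)=e^{-\theta s}\prod_i\frac{z_i-s}{z_i+s},\qquad
\Pi(s)=\prod_{k=1}^{n_p}\frac{s-p_k}{s+p_k}.
\end{equation}
Here $\theta\ge0$, and $G_m$ is real, rational and strictly proper, with no pole or zero in $\Cpb$. The finite lists $z_i,p_k\in\Cp$ are disjoint, and each is closed under conjugation. If $\theta>0$ and both lists are empty, we call $G_p$ a \emph{dead-time plant}. Every stable FOPTD model is of this kind. The \emph{all-pass lag} is
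\begin{equation}\label{lag}
\ell(\omega)=\theta\omega+2\sum_i\arg(z_i+j\omega)+\sum_k\big(\pi-2\arg(p_k+j\omega)\big),
\end{equation}
with arguments in $(-\pi/2,\pi/2)$. Thus $G_a/\Pi=e^{-j\ell}$ on the imaginary axis. The part of $\ell$ due to $G_a$ vanishes at $\omega=0$, and the part due to $\Pi$ vanishes at $\omega=+\infty$.

For a controller $C$, put $L=CG_p$, $T=L/(1+L)$ and $Q=C/(1+L)$. The controller is \emph{stabilizing} if $Q$, $T$ and $G_p(1-T)$ belong to $\A$. This implies
\begin{equation}\label{adm}
T/G_a\in\A_0,\qquad (1-T)/\Pi\in\A .
\end{equation}
Any loop satisfying (\ref{adm}) is called \emph{admissible}. For a stable plant this says that the IMC filter $\Theta=T/G_a$ is an arbitrary element of $\A_0$, which includes all the filters of \cite{AC}. Upper bounds will be proved for all admissible loops, and the controllers constructed will be stabilizing.

A \emph{margin set} is a compact connected set $E\subset\Ch$ that is symmetric about the real axis, has more than one point, contains $-1$ but not $0$, and has connected complement $\Omega$. A loop \emph{avoids} $E$ if $L(j\omega)\notin E$ for all real $\omega$. The classical specification is
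\begin{equation}\label{cross}
E(A_m,B_m,\phi_m)=[-B_m,-1/A_m]\cup\{-e^{j\alpha}:|\alpha|\le\phi_m\},\qquad
A_m,B_m\in[1,\infty),\quad \phi_m\in(0,\pi).
\end{equation}
Avoiding it means that the loop tolerates every gain factor in $[1/B_m,A_m]$ and, separately, every phase shift of size at most $\phi_m$. Margins are always understood as lower bounds in this sense. The gain margin is \emph{two-sided} if $B_m=A_m$ and \emph{one-sided} if $B_m=1$. Throughout, $b\in(0,\pi/2)$ is defined by
\begin{equation}\label{bdef}
\sin b=\frac{2\sqrt{A_m}}{A_m+1}\cos\frac{\phi_m}{2}.
\end{equation}

The \emph{increment} of a function along a part of the imaginary axis is the change of its argument as $\omega$ increases. By the argument principle, the increment along the whole axis is $2\pi$ times the number of poles minus the number of zeros in $\Cp$.

\begin{lemma}[From the axis to the half-plane]\label{lem:nyq}
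Let $L:\Cpb\to\Ch$ be continuous, meromorphic in $\Cp$, never equal to $-1$, and tend to $0$ at infinity. If $L$ avoids a margin set $E$, then $L(\Cpb)$ lies in a compact subset of $\Omega$. This applies to every admissible loop that avoids $E$.
\end{lemma}
\begin{proof}
The number of solutions of $L(s)=w$ in $\Cp$ is locally constant for $w$ off the closed Nyquist curve. It is therefore constant on $E$, and it is zero at $w=-1$. So the image of the compact set $\Cpb\cup\{\infty\}$ misses $E$.
\end{proof}

\begin{lemma}[Rational approximation]\label{lem:rat}
Let $F$ be real, continuous on $\re s\ge-\sigma$, analytic in the interior, and tend to $0$ at infinity. On this half-plane $F$ is a uniform limit of real rational functions that have no poles there and whose relative degree is at least any given $N$.
\end{lemma}
\begin{proof}
In the variable $(s+\sigma-1)/(s+\sigma+1)$ the function $F$ belongs to the disc algebra, so it is a uniform limit of real polynomials. Multiply these by $h_\varepsilon=(1+\varepsilon(s+\sigma))^{-N}$. We have $|h_\varepsilon|\le1$, and $h_\varepsilon F\to F$ uniformly as $\varepsilon\to0$.
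\end{proof}

\subsection{Solution philosophy:}\label{sec:phil}

Fix a margin set $E$. Take a Jordan arc, symmetric about the real axis, that joins two distinct conjugate points of $E$ and otherwise lies in $\Omega\setminus\{0\}$. It divides $\Omega$ into two domains. The one that does not contain $0$ is called a \emph{performance region} $\PP$. The \emph{bandwidth} of a loop is
\[
\omega_b=\inf\{\omega\ge0: L(j\omega)\notin\PP\}.
\]
For the set (\ref{cross}) we take $\PP=\Omega\cap\{|L|>1\}$. Then $\omega_b$ is the first gain crossover frequency if $|L(0)|>1$, and is $0$ otherwise. The same choice works for a sensitivity bound $M_s>1$, where $E=\{|1+L|\le1/M_s\}$.

The domain $\Omega$ is simply connected. Let $\psi:\D\to\Omega$ be a real conformal map with $\psi(0)=0$. The preimage of the dividing arc, together with its ends, is a Jordan arc $\gamma$ with distinct end points $e^{\pm ja}$, $0<a<\pi$. (For this and the other boundary properties of conformal maps used below, see \cite[Ch.~2]{Pom}.) The arc $\gamma$ divides $\D$ into Jordan domains $D_0\ni0$ and $D_1=\psi^{-1}(\PP)$. Replacing $\psi(z)$ by $\psi(-z)$ if necessary, we assume $1\in\partial D_1$.

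A loop that avoids $E$ is represented by $f=\psi^{-1}\circ L:\Cpb\to\D$. The ratio $f/T$ is an analytic function of $L\in\Omega$, so Lemma~\ref{lem:nyq} gives
\begin{equation}\label{fGa}
f/G_a\in\A_0 .
\end{equation}
To bound the bandwidth we construct a function $f_*$ that runs exactly along $\gamma$ over a band. The next lemma shows that no loop can stay beyond $\gamma$ over that whole band.

\begin{lemma}[Comparison of two loops]\label{lem:comp}
Let $f:\Cpb\to\D$ and $f_*:\Cpb\to\overline\D$ be continuous, with $f/f_*\in\A_0$. Let $0<c<c'$, and let $V\subset\D$ be a Jordan domain containing $0$. The following cannot all hold:
\begin{enumerate}[(a)]
\item $f_*(j\omega)$ traverses $\gamma$ from $e^{ja}$ to $e^{-ja}$ as $\omega$ runs over $[-c,c]$, and $f(j\omega)\in D_1$ for $|\omega|<c$;
\item $|f_*(j\omega)|=1$ for $c\le|\omega|\le c'$;
\item $f(j\omega)\in V$ and $f_*(j\omega)\notin V$ for $|\omega|\ge c'$.
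\end{enumerate}
\end{lemma}
\begin{proof}
Assume (a)--(c). On the axis, $f\ne f_*$ and $|f_*|$ is bounded below. The increment $I$ of the analytic function $1-f/f_*$ therefore satisfies $I\le0$.

Now deform the path $f(j\omega)$. On $[-c,c]$, contract it to a point $k\in D_1$, radially with respect to a homeomorphism of $\overline{D}_1$ with a closed disc. On $|\omega|\ge c'$, contract it inside $V$ to $0$ in the same way. Extend the deformation over the two remaining intervals with values in the convex set $\D$. By (a)--(c) the path never meets $f_*(j\omega)$, and it keeps the limit $0$ at infinity. So $I$ is unchanged.

Next replace $f_*$ on $[-c,c]$ by the arc of the unit circle from $e^{ja}$ through $1$ to $e^{-ja}$. The old arc minus the new one is the positively oriented boundary of $D_1$. Since $k\in D_1$ and $0\notin\overline D_1$, the increment of $(f_*-k)/f_*$ drops by $2\pi$. After this replacement $|f|<|f_*|$ on the whole axis, so the total increment is $0$. Hence $I=2\pi$, a contradiction.
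\end{proof}

\subsection{Finding all attainable $\omega_g$ with a single crossover:}

A loop has a \emph{single crossover} at $\omega_g>0$ if $|L(j\omega)|>1$ for $|\omega|<\omega_g$ and $|L(j\omega)|<1$ for $|\omega|>\omega_g$. We first convert the two margins into a single phase margin of size $\pi-2b$. Put
\[
J=\{e^{jx}:2b\le|x|\le\pi\}.
\]

\begin{lemma}[Merging $A_m$ and $\phi_m$]\label{lem:chi}
There is a real conformal map $\chi$ of $\Ch\setminus J$ onto $\Ch\setminus E(A_m,A_m,\phi_m)$ with
\begin{equation}\label{chi}
\frac{\chi(z)}{(1-\chi(z))^2}=\frac{4A_m}{(A_m+1)^2}\,\frac{z}{(1-z)^2}.
\end{equation}
It fixes $0$ and $\infty$, and $|\chi(z)|-1$ has the sign of $|z|-1$. It takes negative real values only at negative real $z$.
\end{lemma}
\begin{proof}
Let $\rho=4A_m/(A_m+1)^2$. The Koebe function $z/(1-z)^2$ maps $\D$ onto $\mathbb C\setminus(-\infty,-1/4]$, and maps $\D\setminus[-1,-1/A_m]$ onto $\mathbb C\setminus(-\infty,-\rho/4]$. So (\ref{chi}) defines a conformal map of $\D$ onto this slit disc. For $|x|<2b$ it gives $\chi(e^{jx})=e^{j\alpha}$ with $\sin(x/2)=\sqrt\rho\,\sin(\alpha/2)$. By (\ref{bdef}), this range of $x$ corresponds exactly to $|\alpha|<\pi-\phi_m$. Schwarz reflection across the arc gives the required map. Being real and injective, it takes real values only at real points, and it maps $[0,\infty]$ onto itself.
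\end{proof}

\begin{theorem}[Sharp crossover frequency inequality]\label{thm:single}
Let $G_p$ be as in (\ref{plant}), and assume that $B_m=A_m$ or that $G_p$ is stable. For $\omega_g>0$ the following are equivalent:
\begin{enumerate}[(a)]
\item some admissible loop avoids $E(A_m,B_m,\phi_m)$ and has a single crossover at $\omega_g$;
\item $\ell(\omega_g)<2b$;
\item some stable, proper, rational stabilizing controller gives a loop as in (a).
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a). We call $|\omega|\le\omega_g$ the band and $|\omega|\ge\omega_g$ the tails.

\emph{Case-I of (a)$\Rightarrow$(b), $B_m=A_m$:} By Lemma~\ref{lem:nyq} we may define $m=\chi^{-1}\circ L$ and $t=m/(1+m)$. The ratios $t/T$ and $(1-t)/(1-T)$ are analytic functions of $L\in\Omega$. Hence $t/G_a\in\A_0$ and $(1-t)/\Pi\in\A$. Also $m$ has a single crossover at $\omega_g$, and $m(j\omega_g)=e^{-jx}$ with $|x|<2b$. It suffices to show that $y=\ell(\omega_g)-x$ is not positive.

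Suppose $y>0$. Choose $\delta$ with $|\delta|<y$ and $y\pm\delta\notin2\pi\mathbb Z$. Let $y_\pm\in(0,2\pi)$ be the remainders of $y\mp\delta$ modulo $2\pi$, so that $y_++y_-\le2y$. Put $m_*=e^{j\delta}G_a/\Pi$. It has modulus one on the axis, and $m/m_*=e^{\pm jy_\pm}$ at $s=\pm j\omega_g$. The function
\[
\Delta=\frac{1-t}{\Pi}-\frac{e^{-j\delta}t}{G_a}
=\frac{1-t}{\Pi}\Big(1-\frac{m}{m_*}\Big)
=-\frac{e^{-j\delta}t}{G_a}\Big(1-\frac{m_*}{m}\Big)
\]
is analytic in $\Cp$, continuous on $\Cpb$, and tends to $1$ at infinity. Use the first product on the tails and the second on the band. The factors $1-t$ and $1-m/m_*$ have positive real part on the tails, and $t$ and $1-m_*/m$ have positive real part on the band. So $\Delta\neq0$ on the axis, and the increments of these four factors can be read off from their end values. The contributions are as follows.
\begin{itemize}
\item $1/\Pi$ on the tails and $1/G_a$ on the band together contribute $2\ell(\omega_g)$.
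\item $1-t$ on the tails and $t$ on the band each contribute $-x$, because their arguments at $j\omega_g$ are $x/2$ and $-x/2$.
\item $1-m/m_*$ on the tails and $1-m_*/m$ on the band each contribute $\pi-(y_++y_-)/2$, because $\arg(1-e^{jv})=(v-\pi)/2$ for $0<v<2\pi$.
\end{itemize}
The total is $2y+2\pi-y_+-y_-\ge2\pi$. This contradicts the argument principle.

\emph{Case-II of (a)$\Rightarrow$(b), $G_p$ stable:} It is enough to treat $B_m=1$. The loop avoids $E(1,1,\phi_m)$, so Case-I gives $\ell(\omega_g)<\pi-\phi_m$. Suppose $\ell(\omega_g)\ge2b$. Since $\ell$ is odd and increasing, there are $0<c\le\omega_g<c'$ with $\ell(c)=2b$ and $\ell(c')<\pi$.

Use the notation of Section~\ref{sec:phil} for $E(A_m,1,\phi_m)$. The map $g=\psi^{-1}\circ\chi$ is conformal from $\D$ onto $D_0$, and extends to a homeomorphism of the closures. It takes $\{e^{jx}:|x|\le2b\}$ onto $\gamma$ and the rest of the unit circle into the unit circle. Put $f=\psi^{-1}\circ L$ and $f_*=g\circ G_a$. Since $g(z)/z$ has no zero in $\overline\D$, (\ref{fGa}) gives $f/f_*\in\A_0$. As $\omega$ increases, $f_*(j\omega)=g(e^{-j\ell(\omega)})$ moves clockwise on $\partial D_0$, so it traverses $\gamma$ from $e^{ja}$ to $e^{-ja}$. All three conditions of Lemma~\ref{lem:comp} hold with $V=D_0$, which is impossible.

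\emph{(b)$\Rightarrow$(c):} Choose $\varepsilon>0$ with $x:=\ell(\omega_g)+\arctan(\varepsilon\omega_g)<2b$, and put
\begin{equation}\label{design}
m(s)=\frac{\sqrt{1+\varepsilon^2\omega_g^2}}{1+\varepsilon s}\,\frac{G_a(s)}{\Pi(s)},\qquad L_0=\chi\circ m .
\end{equation}
We first check that $L_0$ is defined. The function $m$ has a single crossover at $\omega_g$ with $m(j\omega_g)=e^{-jx}$, so it avoids $J$. On the band, the increments of $m$ and $1+1/m$ are $2\pi n_p-2x$ and $x$. On the tails, the increment of $1+m$ is $x$. Thus $1+m$ has total increment $2\pi n_p$, and it has no zero in $\Cpb$. By Lemma~\ref{lem:nyq}, $m$ omits $J$ on $\Cpb$. Hence $L_0$ is defined, omits $E(A_m,A_m,\phi_m)$ and has a single crossover at $\omega_g$.

If $G_p$ is stable, then $|\arg m|\le x<\pi$ on the band. Lemma~\ref{lem:nyq} then shows that $m$ omits $[-\infty,-1]$, and by Lemma~\ref{lem:chi} so does $L_0$. In both cases of the theorem, therefore, $L_0$ omits $E=E(A_m,B_m,\phi_m)$. Moreover $\frac{d}{d\omega}|L_0(j\omega)|<0$ at $\omega_g$. Indeed, this holds for $m$, and $z\chi'(z)/\chi(z)>0$ on the unit circle off $J$.

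It remains to make the controller rational. Since $m\to0$ at infinity in every half-plane $\re s\ge-\sigma$, it omits $J$ on such a half-plane for some $0<\sigma<1/\varepsilon$. The function $\chi(z)/z$ is analytic and zero-free on $\Ch\setminus J$. So
\[
F_0=\frac{L_0\Pi}{G_a}=\frac{\chi(m)}{m}\,\frac{\sqrt{1+\varepsilon^2\omega_g^2}}{1+\varepsilon s}
\]
is analytic and zero-free on that half-plane, and tends to $0$ at infinity. Let $F_n\to F_0$ as in Lemma~\ref{lem:rat}, with relative degree at least that of $G_m$. Then $C_n=F_n/G_m$ is stable, proper and rational, and $C_n(p_k)\ne0$ for large $n$.

The loops $L_n=C_nG_p$ converge to $L_0$ uniformly on $\Cpb$ in the spherical metric. Their derivatives converge on bounded parts of the axis. Divide $C_n$ by $|L_n(j\omega_g)|$, which tends to $1$. For large $n$ the resulting loop stays in a compact subset of $\Omega$ and has a single crossover at $\omega_g$. In particular $1/(1+L_n)\in\A$. No unstable pole is cancelled, so the controller is stabilizing.
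\end{proof}

\begin{remark}
For $A_m=1$, condition (\ref{main}) reads $\ell(\omega_g)<\pi-\phi_m$, which is the inequality of \cite{Ast} with slope $n_g=0$. For $A_m>1$ it gives the exact cost of the gain margin.
\end{remark}

\subsection{Finding the bandwidth limit for a general margin set:}

Now let $E$ and $\PP$ be arbitrary, and place no restriction on the loop above $\omega_b$ except that it avoids $E$. The closed Jordan region $\overline D_1$ does not contain $0$. It therefore carries a continuous branch of the logarithm with $\log1=0$. Define
\begin{equation}\label{Lambda}
\Lambda_+=-\log D_1\subset\Cp,\qquad \Lambda=\Lambda_+\cup(-ja,ja)\cup(-\Lambda_+).
\end{equation}
Then $\Lambda$ is a bounded Jordan domain, symmetric about both axes. We write $\capa\Lambda$ for the logarithmic capacity of its closure. A disc has capacity equal to its radius, and a segment has capacity equal to a quarter of its length.

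\begin{theorem}[Bandwidth as a capacity]\label{thm:cap}
Let $G_p$ be a dead-time plant, $E$ a margin set and $\PP$ a performance region. Every admissible loop that avoids $E$ satisfies
\[
\theta\omega_b<2\capa\Lambda .
\]
The supremum of $\theta\omega_b$ over proper rational stabilizing controllers whose loops avoid $E$ equals $2\capa\Lambda$.
\end{theorem}
\begin{proof}
Put $c=2\capa\Lambda$. The segment $[-jc,jc]$ has the same capacity as $\Lambda$. So there is a unique conformal map $\Phi$ of $\Ch\setminus[-jc,jc]$ onto $\Ch\setminus\overline\Lambda$ with $\Phi(s)/s\to1$ at infinity. By uniqueness it commutes with the reflections in both axes. Hence $\Phi(s)=s+O(1/s)$, and $\Phi$ maps $\Cp$ onto $\Cp\setminus\overline\Lambda$. This restriction extends to a homeomorphism of the closures. It takes $[-jc,jc]$ onto $-\log\gamma$, with $\Phi(\pm jc)=\pm ja$, and takes the rest of the imaginary axis into the imaginary axis.

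Suppose an admissible loop avoids $E$ and has $\theta\omega_b\ge c$. Put
\[
f(s)=\psi^{-1}(L(s/\theta)),\qquad f_*(s)=e^{-\Phi(s)} .
\]
By (\ref{fGa}), $f/f_*=e^sf\cdot e^{\Phi(s)-s}\in\A_0$. The three conditions of Lemma~\ref{lem:comp} hold with $V=\D$ and any $c'>c$. This contradiction proves the upper bound.

For the converse, fix $0<\omega_0<c/\theta$. For $r<1$, let $\Lambda_r$ be the image of $\{|z|<r\}$ under a conformal map of $\D$ onto $\Lambda$ that fixes $0$. This is again a Jordan domain symmetric about both axes. Let $c_r$ and $\Phi_r$ be defined from it as above. As $r\to1$, the exteriors of $\Lambda_r$ converge to the exterior of $\Lambda$ in the sense of Carath\'eodory, so $c_r\to c$ \cite[Ch.~1]{Pom}. Choose $r$ with $c_r>\theta\omega_0$. Then $\Phi_r(j\theta\omega)\in\partial\Lambda_r\cap\Cp\subset\Lambda_+$ for $|\omega|\le\omega_0$. For small $\varepsilon>0$, the function
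\[
f(s)=\frac{1-\varepsilon}{1+\varepsilon s}\,e^{-\Phi_r(\theta s)}
\]
therefore maps $[-j\omega_0,j\omega_0]$ into $D_1$, and maps $\Cpb$ into a compact subset of $\D$.

Put $T_0=\psi(f)/(1+\psi(f))$. Then $e^{\theta s}T_0\in\A_0$. By compactness, every $T$ that is uniformly close enough to $T_0$ gives a loop that avoids $E$ and has $\omega_b\ge\omega_0$. Lemma~\ref{lem:rat}, applied to $e^{\theta s}T_0$, gives a stable proper rational $Q$ with $G_pQ$ as close to $T_0$ as desired. The same lemma gives a stable strictly proper rational $\widetilde G$ as close to $G_p$ as desired. The controller $C=Q/(1-\widetilde GQ)$ is proper and rational, and
\[
\frac{C}{1+CG_p}=\frac{Q}{1+(G_p-\widetilde G)Q}.
\]
For $\widetilde G$ close to $G_p$, this belongs to $\A$ and is close to $Q$. So $C$ is stabilizing, its loop avoids $E$, and $\omega_b\ge\omega_0$.
\end{proof}

\subsection{Finding the limit on $\omega_g$ with any number of crossovers:}\label{sec:sinh}

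Here $E=E(A_m,A_m,\phi_m)$ and $\PP=\Omega\cap\{|L|>1\}$. We compute $\capa\Lambda$ from the solution of
\begin{equation}\label{sinh}
X''+\frac{X'}{r}=\sinh X\cosh X,\qquad
\cosh X(0)=\frac{A_m+1}{2\sqrt{A_m}\cos(\phi_m/2)},\quad X(0)>0,\quad X'(0)=0 .
\end{equation}
This is the radial sinh-Gordon equation for $2X$. Let $[0,R)$ be the maximal interval of existence. Put
\[
u=e^{-X},\qquad u_0=u(0)=\tan(b/2),\qquad q=\cosh X+X' .
\]

\begin{lemma}[Shape of $\gamma$]\label{lem:gamma}
We have $a=b$, and $\gamma$ is the circular arc orthogonal to the unit circle at $e^{\pm jb}$.
\end{lemma}
\begin{proof}
The function $\psi_1(z)=z(1-z\cos b)/(\cos b-z)$ has degree two. At $z=e^{jx}$ it has modulus one and argument $\pi-2\arg(1-e^{-jx}\cos b)$, so the unit circle covers $J$ twice. It has one pole in $\D$, and therefore maps $\D$ conformally onto $\Ch\setminus J$. Thus $\psi=\chi\circ\psi_1$. In $\D$, the equation $|\psi_1(z)|=1$ says that $z$ has equal hyperbolic distance from $0$ and $\cos b$. This locus is the stated arc.
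\end{proof}

\begin{lemma}[Blow-up of $X$]\label{lem:blow}
The function $X$ increases to $+\infty$ as $r\to R$, and
\begin{equation}\label{Rbounds}
4u_0\le R\le\frac{4u_0}{\sqrt{1-u_0^4}} .
\end{equation}
As $r\to R$ we have $uq\to1$ and $q=2/(R-r)+O(R-r)$. The function $W=q^2/4-q'/2$ extends continuously to $[0,R]$.
\end{lemma}
\begin{proof}
Equation (\ref{sinh}) is equivalent to
\[
X(r)=X(0)+\int_0^r\xi\log(r/\xi)\,\sinh X(\xi)\cosh X(\xi)\,d\xi .
\]
So $X$ increases, and it exists as long as it stays bounded. For $X\ge X(0)$, the value of $\sinh X\cosh X$ lies between $(1-u_0^4)e^{2X}/4$ and $e^{2X}/4$. With the right side $\kappa e^{2X}/4$ and the same initial data, the solution is $e^{-X}=u_0\big(1-\kappa r^2/(16u_0^2)\big)$. The integral equation is monotone, so comparison gives (\ref{Rbounds}).

The function $u$ satisfies $uu''-u'^2+uu'/r=(u^4-1)/4$, a third Painlev\'e equation. Every solution of this equation continues meromorphically along every path in $\mathbb C\setminus\{0\}$ \cite[Ch.~1]{GLS}. Since $u\to0$, it is analytic at $R$. Put $x=r-R$. Comparing coefficients, and using $u>0$ for $x<0$, gives $u=-x/2-x^2/(4R)+O(x^3)$. The definition of $q$ can be written as
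\begin{equation}\label{ric}
u'=\tfrac12(1+u^2)-qu .
\end{equation}
Hence $uq=1+x/(2R)+O(x^2)$, and $q$ has the Laurent expansion $-2/x+O(x)$. The poles of $q^2/4$ and $q'/2$ therefore cancel.
\end{proof}

\begin{lemma}[Two entire functions]\label{lem:Y}
There are real entire functions $Y_+$ and $Y_-$, both positive on $[-1,1]$, such that
\begin{gather}
(z^2-1)(Y_+'Y_--Y_+Y_-')=Y_+Y_--\tfrac12R\sin b,\label{wr}\\
zY_\pm(z)=\sin\frac{Rz\pm b}{2}+O\big(|z|^{-1}e^{R|\im z|/2}\big)\qquad(|z|\to\infty).\label{asy}
\end{gather}
\end{lemma}
\begin{proof}
In this proof a prime denotes $\partial/\partial r$. Put $\mu=e^{-X}(rq-1)-r$ and $\nu=e^{X}(rq+1)-r$. From (\ref{sinh}) we get $(rq)'=\cosh X+rq\sinh X$, and then
\begin{equation}\label{three}
(rq)'=\tfrac12(\nu-\mu),\qquad \mu'+1=-q\mu,\qquad \nu'+1=q\nu .
\end{equation}
Define
\[
\mathbf U=\frac12\begin{pmatrix}-q&z\\-z&q\end{pmatrix},\qquad
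\mathbf V=rz\mathbf U+\frac12\begin{pmatrix}0&\mu\\-\nu&0\end{pmatrix}.
\]
Entry by entry, (\ref{three}) says that
\begin{equation}\label{lax}
\mathbf V'-(z^2-1)\,\partial_z\mathbf U=\mathbf U\mathbf V-\mathbf V\mathbf U .
\end{equation}
For $0\le r<R$, let $y^\pm(z,r)$ solve $y'=\mathbf Uy$ with $y^\pm(z,0)=(\pm\sin\frac b2,\cos\frac b2)^{\mathsf T}$. Since $\mathbf U$ has trace zero, $y_1^+y_2^--y_1^-y_2^+=\sin b$. By (\ref{lax}), the vector
\[
(z^2-1)\,\partial_zy^\pm-\mathbf Vy^\pm\mp\tfrac12y^\pm
\]
also solves $y'=\mathbf Uy$. It vanishes at $r=0$, where $\mu=-u_0$ and $\nu=1/u_0$, so it vanishes identically. Combining the first components for the two signs gives
\begin{equation}\label{wr0}
(z^2-1)\big(y_1^-\partial_zy_1^+-y_1^+\partial_zy_1^-\big)=y_1^+y_1^--\tfrac12(rz^2+\mu)\sin b .
\end{equation}

The first components satisfy $y_1''+\frac14z^2y_1=Wy_1$, with $y_1'(z,0)=\frac z2\cos\frac b2\mp\frac{q(0)}2\sin\frac b2$. By Lemma~\ref{lem:blow}, $y_1^\pm$ and $(y_1^\pm)'$ converge as $r\to R$, locally uniformly in $z$. At $z=0$ we have $y_1^\pm=\pm\sin\frac b2\,\exp(-\frac12\int_0^rq)\to0$. So
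\[
Y_\pm(z)=y_1^\pm(z,R)/z
\]
is real and entire. Variation of constants and Gronwall's inequality in the second order equation give (\ref{asy}). Since $uq\to1$ and $u\to0$, we have $\mu\to0$. Letting $r\to R$ in (\ref{wr0}) and dividing by $z^2$ gives (\ref{wr}).

Now let $-1\le z\le1$. While $y_2^\pm>0$, the ratio $v=y_1^\pm/y_2^\pm$ satisfies $v'=\frac z2(1+v^2)-qv$, with $v(0)=\pm u_0$. Comparison with (\ref{ric}) gives $-u\le v\le u$. The vector $y^\pm$ never vanishes, so $y_2^\pm>0$ on all of $[0,R)$. For $z\neq0$,
\[
\frac{y_2^\pm}{q}=\frac1z\Big(y_1^\pm+\frac{2(y_1^\pm)'}{q}\Big)\longrightarrow Y_\pm(z)\qquad(r\to R).
\]
Thus $Y_\pm\ge0$ on $[-1,1]$. By (\ref{wr}), the zeros of $Y_\pm$ are simple and different from $\pm1$. So there are none in $[-1,1]$.
\end{proof}

\begin{theorem}[Largest first crossover]\label{thm:sinh}
For $E=E(A_m,A_m,\phi_m)$ and $\PP=\Omega\cap\{|L|>1\}$, we have $2\capa\Lambda=R$, the blow-up radius of (\ref{sinh}). Hence, for a dead-time plant, the first gain crossover frequency of an admissible loop that avoids $E$ and has $|L(0)|>1$ is less than $R/\theta$. Proper rational stabilizing controllers come arbitrarily close to this value.
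\end{theorem}
\begin{proof}
We construct the exterior conformal map of $j\Lambda$. On the closed upper half-plane put
\[
w=\Big(\frac{z+1}{z-1}\Big)^{1/2},\qquad H=\frac{wY_+}{Y_-},\qquad
f=\frac{e^{jb}H-1}{H-e^{jb}}=\frac{N_1}{N_2},
\]
where $w\to1$ at infinity, $N_1=e^{jb}wY_+-Y_-$ and $N_2=wY_+-e^{jb}Y_-$. Since $w'/w=-1/(z^2-1)$, identity (\ref{wr}) gives
\begin{equation}\label{fprime}
\frac{H'}{H}=-\frac{R\sin b}{2(z^2-1)Y_+Y_-},\qquad
f'=\frac{jRe^{jb}\sin^2b\;w}{(z^2-1)N_2^2}.
\end{equation}

\emph{Values on the real axis.} By (\ref{wr}), $Y_+$ and $Y_-$ have no common zero. For real $z$ with $|z|>1$ the function $w$ is positive, so $|N_1|=|N_2|\ne0$ and $|f|=1$. On $(-1,1)$ we have $w=-j|w|$. By Lemma~\ref{lem:Y} and (\ref{fprime}), $H$ moves there monotonically along the negative imaginary axis from $0$ to $\infty$. The M\"obius map $H\mapsto f$ takes the real line to the unit circle, and takes $0,-j,\infty$ to $e^{-jb},\tan(\frac\pi4-\frac b2),e^{jb}$. By Lemma~\ref{lem:gamma}, $f$ traverses $\gamma$ from $e^{-jb}$ to $e^{jb}$. Along this arc $\arg f$ increases.

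\emph{Behaviour at infinity.} By (\ref{asy}), uniformly in the closed upper half-plane,
\[
zN_2=e^{jb/2}\sin b\;e^{-jRz/2}\big(1+O(1/|z|)\big),\qquad f=e^{jRz}+O(1/|z|).
\]
So (\ref{fprime}) gives $f'=jRe^{jRz}(1+O(1/|z|))$. Since $f\to0$ along vertical rays, integrating along these rays gives $f=e^{jRz}(1+O(1/|z|))$.

\emph{Injectivity of the logarithm.} The function
\[
h=\frac{jf}{f'}=\frac{(z^2-1)N_1N_2}{Re^{jb}\sin^2b\;w}
\]
is analytic in the upper half-plane and continuous on its closure. It vanishes at $\pm1$ and tends to $1/R$ at infinity. For real $z$ with $|z|>1$ it is real and nonzero, hence positive. On $(-1,1)$ we have $\re(1/h)=(\arg f)'\ge0$. By the minimum principle, $\re h>0$ in the open upper half-plane. In particular $N_1N_2\neq0$ there. So $F=-j\log f$ is analytic, and it is continuous up to the real axis. We choose the branch with $F(\pm1)=\pm b$. Since $\re F'=\re(1/h)>0$ on a convex domain, $F$ is injective.

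The function $F$ maps $(-\infty,-1]$ and $[1,\infty)$ onto $(-\infty,-b]$ and $[b,\infty)$. It maps $[-1,1]$ onto $-j\log\gamma$, which is the upper boundary of $j\Lambda$. Also $F(z)=Rz+O(1)$. Hence $F$ maps the upper half-plane onto the part of it that lies outside $j\overline\Lambda$. By reflection, it maps the exterior of $[-1,1]$ conformally onto the exterior of $j\overline\Lambda$. Therefore $\capa\Lambda=R\capa[-1,1]=R/2$. The remaining assertions follow from Theorem~\ref{thm:cap}.
\end{proof}

\begin{remark}
By (\ref{Rbounds}), $R\ge4\tan(b/2)>2b$. For a dead-time plant with two-sided margins, allowing further crossovers therefore always raises the limit on the first one.
\end{remark}

\subsection{Limits on disturbance rejection}

Exact rejection of step disturbances requires $T(0)=1$. This does not reduce the set of crossover frequencies in Theorem~\ref{thm:single}.

\begin{lemma}[Integral action]\label{lem:int}
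If the equivalent conditions of Theorem~\ref{thm:single} hold, then a loop as in (a) is also given by a proper rational stabilizing controller with $T(0)=1$.
\end{lemma}
\begin{proof}
Take the loop $L$ from part (c). Either $L(0)>1$ or $L(0)<-B_m$. On a small closed half-disc about $0$ in $\Cpb$, we have $|L|>1$ and $|\arg L|<\pi/4$ in the first case, and $|L|>B_m$ in the second. Multiply the controller by
\[
\frac{1+\eta/s}{|1+\eta/(j\omega_g)|},\qquad\eta>0 .
\]
Since $\re(1+\eta/s)\ge1$, for small $\eta$ the new loop omits $E$ and has modulus greater than one on the half-disc. Outside the half-disc, the factor tends to $1$ and its derivative tends to $0$, uniformly as $\eta\to0$. Stability, the margins and the single crossover at $\omega_g$ are therefore preserved.
\end{proof}

Rejection over a whole band requires $|L|>M$ there, with $M$ large. Bode \cite{Bode} posed this problem with the phase margin required at all reduced gains, that is, with
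\begin{equation}\label{bodeE}
E=\{-\xi e^{j\alpha}:\xi\ge1/A_m,\ |\alpha|\le\phi_m\}\cup\{\infty\},\qquad \PP=\Omega\cap\{|L|>M\},\quad M>1 .
\end{equation}
For a dead-time plant, Theorem~\ref{thm:cap} solves it for every $M$. At high gain the answer is explicit.

\begin{theorem}[Maximal feedback with delay]\label{thm:bode}
Let $G_p$ be a dead-time plant, fix $A_m\ge1$ and $\phi_m\in(0,\pi)$, and put $n=1-\phi_m/\pi$. Under (\ref{bodeE}), the supremum over admissible loops that avoid $E$ satisfies, as $M\to\infty$,
\[
\sup\theta\omega_b=K\,M^{-1/(2n)}\big(1+O(M^{-1/n})\big),\qquad
K=\frac{8n}{\sqrt{1-n^2}}\left(\frac{1-n}{(1+n)A_m}\right)^{1/(2n)} .
\]
\end{theorem}
\begin{proof}
The function $v=\big(1-4(1-n^2)z/(1+z)^2\big)^{1/2}$ maps $\D$ conformally onto $\Cp\setminus(0,n]$. Put
\[
\psi(z)=\frac1{A_m}\,\frac{1-v}{1+v}\Big(\frac{v+n}{v-n}\Big)^n .
\]
Differentiation gives $z\psi'/\psi=\big(1+4n^2z/(1-z)^2\big)^{1/2}$, which has positive real part. So $\psi$ is starlike and injective. Where $v$ is imaginary, $|\psi|=1/A_m$ and $|\arg\psi|$ runs from $n\pi$ to $\pi$. On the two sides of $(0,n)$, we have $\arg\psi=\mp n\pi$, and $|\psi|$ runs from $1/A_m$ to $\infty$. Hence $\psi$ maps $\D$ onto $\Omega$.

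This map is bounded outside any neighbourhood of $z=1$. For $z=e^{-\zeta}$ we have $v^2-n^2=(1-n^2)\tanh^2(\zeta/2)$, and therefore
\[
\psi(e^{-\zeta})=\Big(\frac{K}{2\zeta}\Big)^{2n}\big(1+O(|\zeta|^2)\big)\qquad(\zeta\to0).
\]
So $\Lambda$ lies between two discs about $0$ with radii $\frac12KM^{-1/(2n)}(1+O(M^{-1/n}))$. Capacity is monotone, and Theorem~\ref{thm:cap} completes the proof.
\end{proof}

\begin{remark}
The exponent $2n=2-2\phi_m/\pi$ is the fractional slope of Bode's ideal cutoff \cite{Bode}. It also equals the upper end of the range of $\beta$ found in \cite{AC}. The theorem supplies the best constant in the presence of a delay.
\end{remark}

\subsection{Algorithm for testing and meeting a specification}

Under the assumptions of Theorem~\ref{thm:single}, a single crossover design proceeds as follows.
\begin{enumerate}
\item[\textbf{Step-1:}] Compute $b$ from (\ref{bdef}) and $\ell(\omega_g)$ from (\ref{lag}).
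\item[\textbf{Step-2:}] If $\ell(\omega_g)\ge2b$, stop. No admissible loop meets the specification.
\item[\textbf{Step-3:}] Otherwise choose $\varepsilon>0$ with $\arctan(\varepsilon\omega_g)<2b-\ell(\omega_g)$, and form $L_0$ from (\ref{design}) and the quadratic equation (\ref{chi}).
\item[\textbf{Step-4:}] Approximate $L_0\Pi/G_a$ by a rational $F$ as in the proof, and put $C=F/G_m$.
\item[\textbf{Step-5:}] Add integral action by Lemma~\ref{lem:int} if it is required, and scale $C$ so that $|L(j\omega_g)|=1$.
\end{enumerate}

\section{Examples}

Both examples use the specification of \cite{AC}, namely $A_m=3$ and $\phi_m=65^\circ$. Then $\sin b\approx0.7304$, $2b\approx1.638$ and $u_0\approx0.4340$.

\subsection{Example-I}

Consider $G_p=0.43e^{-40s}/(148s+1)$. The FO design of \cite{AC} has $\omega_g=0.01391$, so $\theta\omega_g\approx0.556$. By Theorem~\ref{thm:single}, the possible single crossover frequencies form the interval $0<\omega_g<2b/\theta\approx0.0409$. The same margins thus allow nearly three times that crossover frequency.

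Now allow any number of crossovers. For $B_m=3$, the limit on $\theta$ times the first crossover frequency is $R$, and (\ref{Rbounds}) gives $1.73<R<1.77$. For every $B_m\ge3$ the limit lies between $2b$ and $R$. The extra crossovers raise it by less than $9\%$.

\subsection{Example-II}

Consider the unstable process $G_p=e^{-\theta s}/(s-p)$ with $0<p\theta<2$, and take $B_m=A_m$. Here $\ell(\omega)=\theta\omega+2\arctan(p/\omega)$, which is smallest at $\omega^2=2p/\theta-p^2$. Writing $p\theta=1-\cos\sigma$ with $0<\sigma<\pi$, the minimum is $\sigma+\sin\sigma$. By Theorem~\ref{thm:single}, a single crossover design exists if and only if
\[
\sigma+\sin\sigma<2b .
\]
For the margins above, the threshold is $p\theta\approx0.357$.

As a check, replace the delay by a real zero $z>p$. The minimum of $\ell$ is then $4\arctan\sqrt{p/z}$, and the condition becomes $2\sqrt{pz}/(p+z)<\sin b$. As $\phi_m\to0$ it gives a total gain range $A_m^2<(z/p)^2$. For $A_m=1$ it gives $\phi_m<2\arcsin\frac{z-p}{z+p}$. These are the known maximal gain and phase margins \cite[Ch.~11]{DFT}.

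\section{Discussion and Conclusion}

Inequality (\ref{main}) decides which triples $(A_m,\phi_m,\omega_g)$ a single crossover loop can meet, for stable plants and, with a two-sided gain margin, for unstable ones. For dead-time plants, Theorem~\ref{thm:cap} gives the bandwidth limit without that restriction, and Theorems~\ref{thm:sinh} and~\ref{thm:bode} evaluate it for the classical specifications. In each case the limit is the same for rational controllers as for all admissible ones. An FO filter may save tuning parameters, but it cannot move these limits.

The limits are not tuning recommendations. For small $\varepsilon$ the loop (\ref{design}) has gain close to one near and below crossover, and the set (\ref{cross}) puts no bound on the sensitivity peak. For dead-time plants, stricter requirements can be placed in $E$ and $\PP$, as in (\ref{bodeE}). The results do not cover performance regions that are detached from the margin set, or give the exact limit for unstable plants with $B_m\neq A_m$. They also do not estimate the controller order needed to come within a given distance of a limit.

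\end{document}
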